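# Integrated Empirical Likelihood Attains the Power Envelope for Weak Signals in Partially Linear Models of Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines the best attainable power for testing the regression coefficients of a partially linear model against weak signals, with no growth condition on the number of covariates. The covariates have constant conditional covariance and $q\ge 6$ moments in every direction. The errors have conditional mean zero, asymptotically constant variance and $q$ moments. The nuisance functions obey a product smoothness condition, and the signal-to-noise ratio is $o(n^{-2/q})$. For every prior on such alternatives, we construct a randomized test by integrating the dual empirical likelihood over its Lagrange multiplier. Up to arbitrarily small losses in sample size and power, it asymptotically attains the best average power of the Gaussian sequence model with known covariance, without knowing or estimating that covariance. Conversely, no test does better along a least favourable family of the conditional mean model, and the order $n^{-2/q}$ cannot be enlarged. Both bounds follow from an invariance principle whose error is free of the dimension and of the prior.

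**Keywords** Empirical likelihood, high dimensional testing, invariance principle, partially linear models, semiparametric efficiency.

## 1 Introduction

Cancer genomics studies record a response together with thousands of gene expressions and a few environmental variables whose effects are not linear. Liu, Ren and Zhang [1] analysed melanoma data of this kind with the model

$$Y_i=X_i^{\mathrm T}\beta+g(T_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The observations are independent and identically distributed, $X_i\in\mathbb R^p$, $T_i\in[0,1]$, and $g$ is unknown. We assume $E(\varepsilon_i|X_i,T_i)=0$, which includes the independent errors of [1]. The problem is to test

$$H_0:\beta=\beta_0\quad\text{vs}\quad H_1:\beta\ne\beta_0 \tag{2}$$

when $p$ may far exceed $n$. Write $\theta=\beta-\beta_0$ and $\Sigma=\mathrm{Var}(X_i|T_i)$, and let $\sigma^2$ be the error variance.

Many tests are available. [2] introduced a quadratic U-statistic for linear models. Using empirical likelihood [3], the papers [4] and [1] combined a quadratic statistic with a linear one, whose direction in [1] may reflect prior information. [5] treated ultrahigh dimensional partially linear models, and [6] proposed an adaptive regression test. For related problems, [7] obtained null limits valid in all dimensions at some cost in power. These works analyse particular statistics. They do not say how much power a given piece of prior information can yield, or how to obtain it.

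For fixed $p$, semiparametric theory [8, 9] answers both questions. The benchmark is the Gaussian sequence model

$$G\sim N\big(\sqrt{n'}\,\Sigma^{1/2}\theta/\sigma,\ I_p\big) \tag{3}$$

with $n'=n$. The classical argument needs a central limit theorem for the score vector and a consistent estimator of $\Sigma$, and neither is available in general when $p>n$. In high dimensions, [10, 11] found detection boundaries for sparse and dense alternatives, under Gaussian errors and independent or weakly correlated covariates. [12] derived tests that are locally most powerful on average.

This paper makes two contributions. First, it proves an invariance principle for integrated empirical likelihood in which the dimension does not appear (Theorem 2.1). Second, it shows that the classical answer holds for every $p$, every $\Sigma$ and every prior, under the moment, variance, smoothness and weak signal conditions A1–A4 below. One test attains the benchmark (3) without knowledge of $\Sigma$, $\sigma$, $g$ or the distributions (Theorem 2.2), and no test can guarantee more (Theorem 2.3).

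Several ingredients are borrowed. The product we integrate is the dual likelihood of [13], and mixtures of such products appear in [14, 15]. Removing $g$ by comparing neighbours follows [16], and calibration by sign flips follows [17]. The proof combines Lindeberg's replacement method [18] with Poisson–Gaussian interpolation, as used in [19].

The closest earlier invariance results known to us concern polynomials of low degree [20], tests of low coordinate degree [21], the leading order of a free energy [22], and rectangles or sparsely convex sets under growth conditions on $p$ [23]. Power depends on the law of a mixture likelihood ratio at constant order, for an arbitrary mixing measure. The new step is to bound the replacement errors by the increments of a bounded convex function, so that they telescope.

Section 2 presents the test and the main theorems. Section 3 treats nuisance coefficients, Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the Appendix.

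## 2 The Proposed Test

Fix a level $\alpha\in(0,1)$, and express the prior information by a probability measure $\pi$ for $\theta$. Let $\Pi(n',\pi)$ be the largest $\pi$-average power of a level $\alpha$ test of $\theta=0$ in (3), with $\Sigma$ and $\sigma$ known. It is nondecreasing in $n'$.

Choose an integer $b\ge2$ and a number $0<\gamma\le\alpha/12$, and put

$$N=\Big\lfloor \frac{n}{b(1+\gamma^2)}\Big\rfloor,\qquad H=\lfloor\gamma^2N\rfloor,\qquad R=\lceil\gamma^{-3}\rceil .$$

Sort the observations by $T$ and form $N+H$ consecutive blocks of size $b$. Let $\mathbf X_i$ and $\mathbf Y_i$ be the design matrix and response vector of block $i$. Let $Q_i$ be the centring projection, of rank $k=b-1$. With $|\cdot|$ the Euclidean norm, define

$$\widehat\sigma^2=\frac1{kH}\sum_{i=N+1}^{N+H}|Q_i(\mathbf Y_i-\mathbf X_i\beta_0)|^2,\qquad 
Z_i=\frac{\mathbf X_i^{\mathrm T}Q_i(\mathbf Y_i-\mathbf X_i\beta_0)}{(1+3\gamma^2)\widehat\sigma^2},\quad i\le N. \tag{4}$$

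We accept $H_0$ if $\widehat\sigma=0$.

The reciprocal of the empirical likelihood ratio for $EZ_i=0$ is $\sup_\lambda\prod_i(1+\lambda^{\mathrm T}Z_i)$, taken over $\lambda$ that keep the factors positive. It is infinite whenever the $Z_i$ are linearly independent. We therefore integrate over $\lambda$ with respect to $\pi$.

Draw $s$ uniformly from $[N-2H,N-H]$ and $j$ uniformly from $[0,H]$, and set

$$t=s+j,\qquad \mathcal I=\{1,\dots,\lfloor s\rfloor\}\cup\{N-H+1,\dots,N-H+\lfloor j\rfloor\}.$$

Put $\xi_{i0}=1$ for $i\le N-H$, and let all other $\xi_{il}$, $i\le N$, $0\le l\le R$, be symmetric random signs. All auxiliary draws are independent of each other and of the data. With $\tau(x)=\max\{-1/2,\min(x,1/2)\}$, define

$$\Lambda_l=\int\prod_{i\in\mathcal I}\{1+\xi_{il}\,\tau(\lambda^{\mathrm T}Z_i)\}\,\pi(d\lambda),\qquad l=0,\dots,R. \tag{5}$$

Here $\Lambda_0$ is the test statistic, and the other $\Lambda_l$ calibrate it. Apart from clipping and signs, (5) expands as

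$$1+\sum_i E_\pi(\lambda)^{\mathrm T}Z_i+\sum_{i<i'}Z_i^{\mathrm T}E_\pi(\lambda\lambda^{\mathrm T})Z_{i'}+\cdots.$$

Its first two random terms are thus linear and quadratic statistics of the kind used in [1, 2, 4].

Let $S_l=\Lambda_l/(1+\Lambda_l)+\gamma U_l$, with $U_l$ uniform on $[0,1]$. We reject $H_0$ when

$$1+\#\{l\ge1:S_l\ge S_0\}\le\alpha(R+1). \tag{6}$$

Theorem 2.1 describes (5) for arbitrary independent vectors $Z_i$. For a nonnegative definite matrix $V$ and a vector $\mu$, write $\|\lambda\|_V^2=\lambda^{\mathrm T}V\lambda$ and

$$\Lambda_l^G=\int\exp\big(\lambda^{\mathrm T}G_l-t\|\lambda\|_V^2/2\big)\,\pi(d\lambda).$$

Given $(s,j)$, the vectors $G_0\sim N(s\mu,tV)$ and $G_1,\dots,G_R\sim N(0,tV)$ are independent. Put $\omega(x)=\sqrt{x/(1+x)}$.

**Theorem 2.1** *Let $1\le H\le N/2$ and $R\ge0$ be any integers, let $\pi$ have compact support, and let $Z_1,\dots,Z_N$ be independent. Suppose that for every $i$ and every $\lambda$ in the convex hull of the support of $\pi$,*

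$$\begin{gathered}
|\lambda^{\mathrm T}(EZ_i-\mu)|\le\delta N^{-1/2}\|\lambda\|_V,\qquad 
|E(\lambda^{\mathrm T}Z_i)^2-\|\lambda\|_V^2|\le\delta\|\lambda\|_V^2,\\
E|\lambda^{\mathrm T}Z_i|^3\le\delta\|\lambda\|_V^2,\qquad 
E\big[|\lambda^{\mathrm T}Z_i|\,1\{|\lambda^{\mathrm T}Z_i|>1/2\}\big]\le\delta/N .
\end{gathered} \tag{7}$$

*If $F(x_0,\dots,x_R)=f(\omega(x_0),\dots,\omega(x_R))$ with $f\in C^3([0,1]^{R+1})$, then*

$$|EF(\Lambda_0,\dots,\Lambda_R)-EF(\Lambda^G_0,\dots,\Lambda^G_R)|\le C\,\frac{\delta N+\sqrt N}{H}, \tag{8}$$

*where $C$ depends only on $R$ and $f$.*

**Remark 2.1** By the Weierstrass theorem, the left side of (8) tends to zero with $(\delta N+\sqrt N)/H$ for every continuous $F$ on $[0,\infty]^{R+1}$. The convergence is uniform in $p$, $\pi$, $V$ and $\mu$.

Return to model (1). Put $\eta(T)=E(X|T)$, $d=X-\eta(T)$ and $m(T)=E(Y-X^{\mathrm T}\beta_0|T)$, so that $m=g$ under $H_0$. Fix $q\ge6$, $M\ge1$, and sequences $r_n,\Delta_{0n},\Delta_{1n},\Delta_{2n}$ tending to zero. The assumptions are as follows.

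**A1** $E(dd^{\mathrm T}|T)=\Sigma$ is nonrandom and nonsingular, and $E(|a^{\mathrm T}d|^q\,|\,T)\le M(a^{\mathrm T}\Sigma a)^{q/2}$ for all $a\in\mathbb R^p$.

**A2** $E(\varepsilon|X,T)=0$, $|\mathrm{Var}(\varepsilon|X,T)/\sigma^2-1|\le\Delta_{0n}$, and $E(|\varepsilon|^q\,|\,X,T)\le M\sigma^q$.

**A3** $T$ has a density of at least $1/M$ on $[0,1]$, and $\sqrt n\,\Delta_{1n}\Delta_{2n}\to0$. For $|x-x'|\le b(\log n)^2/n$ and all $a$,
$$|a^{\mathrm T}\{\eta(x)-\eta(x')\}|\le\Delta_{1n}(a^{\mathrm T}\Sigma a)^{1/2},\qquad |m(x)-m(x')|\le\Delta_{2n}\sigma .$$

**A4** Both $\theta$ and the support of $\pi$ lie in $\mathcal E_n=\{\lambda:\lambda^{\mathrm T}\Sigma\lambda\le r_n^2\sigma^2\}$, and $nr_n^q\to0$.

The dimension, the prior and the distributions may change with $n$. The $o(1)$ terms below are uniform over all choices satisfying these assumptions.

**Remark 2.2** The factor model of [1] gives A1 with $q=8$ if $d$ is independent of $T$ and the eighth moments of the factors are uniformly bounded. For fixed $b$, the smoothness part of A3 holds if $\Sigma^{-1/2}\eta$ and $m/\sigma$ are Hölder with bounded constants and exponents in $(0,1]$ whose sum exceeds $1/2$. It also holds if $m/\sigma$ and the coordinates of $\eta$ are uniformly Lipschitz, the eigenvalues of $\Sigma$ are bounded below, and $p=o(n^2/\log^4n)$.

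**Theorem 2.2** *Assume A1–A4, fix $b$ and $\gamma$, and put $n_*=(1-\gamma)(k/b)n$. Under $H_0$, the test (6) rejects with probability at most $\alpha+o(1)$. For every measurable family $\{P_\theta\}$ of distributions satisfying the assumptions with common $\Sigma$ and $\sigma$,*

$$\int P_\theta(\text{reject})\,\pi(d\theta)\ge\Pi(n_*,\pi)-110\gamma/\alpha^2-o(1). \tag{9}$$

The next theorem gives the matching bound, even for tests that know the null distribution completely.

**Theorem 2.3** *Let $P_0$ be any null distribution satisfying A1–A3 whose error has variance $\sigma^2$ and is independent of $(X,T)$, and let $nr_n^q\to0$. There are distributions $P_\theta$, $\theta\in\mathcal E_n$, in model (1) with the same law of $(X,T)$, satisfying A1–A3 with a larger constant $M$ and some $\Delta_{0n}\to0$, for which the following holds. For every $\gamma>0$, every $\pi$ on $\mathcal E_n$ and every test of level $\alpha+o(1)$ at $P_0$,*

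$$\int P_\theta(\text{reject})\,\pi(d\theta)\le\Pi((1+\gamma)n,\pi)+o(1). \tag{10}$$

*If the error under $P_0$ is normal and $nr_n^4\to0$, the $P_\theta$ may be taken to have the same independent normal error.*

**Remark 2.3** By the triangle inequality, A3 for one fixed $b$ implies it for every fixed $b$, after rescaling $\Delta_{1n}$ and $\Delta_{2n}$. So we may let $b\to\infty$ and $\gamma\to0$ sufficiently slowly. The two bounds then become $\Pi((1\mp o(1))n,\pi)\mp o(1)$. In this sense the test has asymptotic efficiency one.

If the priors may be chosen with knowledge of $\Sigma/\sigma^2$, the comparison holds at each alternative.

**Corollary 2.1** *Assume A1–A4, and let $\varphi_n$ be any level $\alpha$ test in (3) with $n'=n_*$. There is a distribution on finitely many priors such that (6), with $\pi$ drawn from it, has level $\alpha+o(1)$ and, at every $\theta\in\mathcal E_n$, power at least that of $\varphi_n$ minus $110\gamma/\alpha^2+o(1)$.*

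**Remark 2.4** The order in A4 is sharp: (10) can fail whenever $r_n\to0$ and $nr_n^q\to\infty$. Take $\sigma=1$, $\beta_0=0$, $p=n^3$ and $X=\zeta X'$ independent of $T$, with $X'$ uniform on the sphere of radius $\sqrt p$. Let $\zeta$ be independent of $X'$ and equal $z_n=K_n/r_n$ with probability $z_n^{-q}$, and $1$ otherwise. Here $K_n\to\infty$ so slowly that $nz_n^{-q}\to\infty$. Then A1 holds with $\Sigma=(1+o(1))I_p$.

For $\pi$ uniform on $\{|\theta|=r_n/2\}$, the mixture likelihood ratio in (3) with $n'=2n$ has null second moment at most $\exp(n^2r_n^4/p)$. Hence $\Pi(2n,\pi)\to\alpha$. However, with probability tending to one some observation has $|X_i|=z_n\sqrt p$. For the first such $i$ and its nearest neighbour $i'$ in $T$, A2 and A3 give $Y_i-Y_{i'}=\theta^{\mathrm T}(X_i-X_{i'})+O_p(1)$. Since $2\theta^{\mathrm T}X_i/K_n$ is asymptotically standard normal and independent of $X_{i'}$, the test $|Y_i-Y_{i'}|>\sqrt{K_n}$ is consistent.

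## 3 The Partial Test with Nuisance Parameters

Let $X$ consist of $X^{(1)}\in\mathbb R^{p_1}$ and $X^{(2)}\in\mathbb R^{p_2}$. Consider

$$\widetilde H_0:\beta^{(2)}=\beta_0^{(2)}\quad\text{vs}\quad\widetilde H_1:\beta^{(2)}\ne\beta_0^{(2)}, \tag{11}$$

with $\beta^{(1)}$ unrestricted, and put $\theta=\beta^{(2)}-\beta^{(2)}_0$.

The blocks are formed as before, but $b$ may now grow with $n$. Let $Q_i$ be an orthogonal projection of rank $k=b-p_1-1$, determined by $\mathbf X_i^{(1)}$, that annihilates constants and the columns of $\mathbf X_i^{(1)}$. Use (4)–(6) with $\mathbf X_i^{(2)}$ and $\beta_0^{(2)}$ in place of $\mathbf X_i$ and $\beta_0$. We assume:

**B1** $E(X^{(2)}|X^{(1)},T)=\eta(T)+BX^{(1)}$ for some matrix $B$.

**B2** A1–A4 hold for $d=X^{(2)}-E(X^{(2)}|X^{(1)},T)$ and $m=g+\eta^{\mathrm T}\theta$, with conditioning on $(X^{(1)},T)$ in A1.

**B3** $2(p_1+1)\le b=o(n)$ and $(n/b)(br_n^2)^{q/2}\to0$.

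**Theorem 3.1** *Under B1–B3, the conclusions of Theorems 2.2 and 2.3 and Corollary 2.1 hold for (11), with $n_*=(1-\gamma)\{1-(p_1+1)/b\}n$.*

**Remark 3.1** The nuisance coefficients thus cost nothing asymptotically when $p_1+1=o(b)$. Neither $\beta^{(1)}$ nor $B$ has to be sparse or bounded.

## 4 Examples

Take $\sigma=1$ and assume A1–A3.

**Example I (a common effect with dense deviations).** Let $\Sigma=I_p$, $p\to\infty$ and $\theta=a_1(np)^{-1/2}\mathbf 1+\theta'$. Let $\theta'$ be uniform on the sphere orthogonal to $\mathbf 1$ with squared radius $a_2\sqrt{2p}/n$. The likelihood ratio in (3) factors into a normal part and a noncentral chi-square part. The standard calculation [24] gives

$$\Pi((1+o(1))n,\pi)\to\Phi\Big(\sqrt{a_1^2+a_2^2}-\Phi^{-1}(1-\alpha)\Big),$$

where $\Phi$ is the normal distribution function. A4 holds when $p=o(n^{2-4/q})$, so this power is then attainable and optimal. By contrast, the quadratic noncentrality parameter in [1, equation (8)] tends to zero for every fixed $a_2$.

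**Example II (sparse effects).** Let $\Sigma=I_p$, $p\to\infty$ and $1/2<\vartheta<1$. Let $\lfloor p^{1-\vartheta}\rfloor$ randomly placed coefficients equal $\sqrt{2\varrho\log p/n}$ and the others vanish. The envelope tends to $1$ or $\alpha$ according as $\varrho$ lies above or below the boundary of [24, 25]. That boundary is $\vartheta-1/2$ for $\vartheta\le3/4$ and $(1-\sqrt{1-\vartheta})^2$ otherwise.

The same boundary, with the same constant, therefore holds in model (1) when $p^{1-\vartheta}\log p=o(n^{1-2/q})$. The Gaussian analysis in [10] allows stronger signals. Here the errors need not be normal, and the coordinates of $d$ need not be independent.

**Example III (one effect among correlated genes).** Let $\Sigma$ be an unknown correlation matrix, and let one randomly chosen coefficient be nonzero, of order $\sqrt{\log p/n}$. A4 allows $\log p=o(n^{1-2/q})$, although only $q$ moments are assumed. The envelope depends on the whole of $\Sigma$, and (6) attains it without estimating $\Sigma$.

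## 5 Discussion

Under A1–A4, the semiparametric power bound of fixed dimensional theory remains valid and attainable in every dimension. Theorem 2.1 uses only independence and (7), so it also applies to other estimating functions that satisfy those conditions.

The results have limits. The bound (10) concerns the conditional mean model. A test that relies on independence of the errors may do better, for instance by using the shape of a non-normal error density. The test (6) is randomized, its constants were chosen for the proof, and no simulations are reported. The integral (5) may be expensive to compute. Finally, adaptation to an unknown $\Sigma$ is proved for average power, whereas the priors in Corollary 2.1 depend on $\Sigma$.

## Appendix

Two lemmas prepare the proof of Theorem 2.1. Until that proof ends, constants depend only on $R$ and $f$.

A *state* is a vector $\nu=(\nu_0,\dots,\nu_R)$ of finite nonzero measures on the support of $\pi$. Let $L_l$ be the mass of $\nu_l$, and let $\bar\lambda_l$ be the mean of $\nu_l/L_l$, which lies in the convex hull of the support. Write $F(\nu)=F(L_0,\dots,L_R)$.

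To *add* a vector $Z$ is to multiply each $\nu_l(d\lambda)$ by $1+\xi_l\tau(\lambda^{\mathrm T}Z)$, with fresh random signs $\xi_1,\dots,\xi_R$. The addition is *plain* if $\xi_0=1$, and *flipped* if $\xi_0$ is also a fresh random sign. Additions commute, and (5) is obtained by additions from $(\pi,\dots,\pi)$.

Put $W(x)=x^{1/2}(1+x)^{-3/2}\le1$ and

$$D=\sum_lW(L_l)\|\bar\lambda_l\|_V^2,\qquad 
\mathcal AF=L_0\,\partial_0F\;\bar\lambda_0^{\mathrm T}\mu,\qquad 
\mathcal BF=\frac12\sum_lL_l^2\,\partial_l^2F\;\|\bar\lambda_l\|_V^2 .$$

**Lemma 5.1** *Let $\nu'$ arise from a fixed state $\nu$ by adding a vector $Z$ that satisfies (7). With $\iota=1$ for a plain addition and $\iota=0$ for a flipped one,*

$$|EF(\nu')-F(\nu)-\iota\mathcal AF-\mathcal BF|\le C\delta(D+1/N).$$

*Proof* Let $\Psi(y)=F(L_0(1+y_0),\dots,L_R(1+y_R))$ on $[-1/2,1/2]^{R+1}$. We have

$$x\omega'(x)=\tfrac12W(x),\qquad -x^2\omega''(x)=\frac{1+4x}{4(1+x)}W(x),\qquad |x^3\omega'''(x)|\le CW(x). \tag{12}$$

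Also $W(x(1+y))\le CW(x)$ for $|y|\le1/2$. So every partial derivative of $\Psi$ of order at most three that involves $y_l$ is bounded by $CW(L_l)$.

Now $F(\nu')=\Psi((\xi_lx_l)_l)$, where $x_l=L_l^{-1}\int\tau(\lambda^{\mathrm T}Z)\,\nu_l(d\lambda)$. Since $\tau(x_l)=x_l$ and $\tau$ is 1-Lipschitz, the last condition in (7) gives

$$E|x_l-\tau(\bar\lambda_l^{\mathrm T}Z)|\le E|x_l-\bar\lambda_l^{\mathrm T}Z|\le\delta/N.$$

At a cost of $C\delta/N$, we may therefore replace $F(\nu')$ by $\Psi(\tau(y))$, where $y_l=\xi_l\bar\lambda_l^{\mathrm T}Z$ and $\tau$ acts coordinatewise.

Let $\Psi_2$ be the quadratic Taylor polynomial of $\Psi$ at zero. For all $y\in\mathbb R^{R+1}$,

$$|\Psi(\tau(y))-\Psi_2(\tau(y))|+|\Psi_2(\tau(y))-\Psi_2(y)|\le C\sum_lW(L_l)|y_l|^3 .$$

To see this, bound each monomial by a power of its largest coordinate, and use the derivative bound for that coordinate. In the second difference, a monomial changes only if its largest coordinate exceeds $1/2$ in absolute value. By (7), the right side has expectation at most $C\delta D$.

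The signs are orthogonal, so

$$E\Psi_2(y)=F(\nu)+\iota L_0\,\partial_0F\;\bar\lambda_0^{\mathrm T}EZ+\frac12\sum_lL_l^2\,\partial_l^2F\;E(\bar\lambda_l^{\mathrm T}Z)^2.$$

The first two conditions in (7) complete the proof, because $W(L_0)N^{-1/2}\|\bar\lambda_0\|_V\le D+1/N$. ∎

**Lemma 5.2** *Let $F_*=-\sum_l\omega(L_l)$. There is $\delta_0>0$, depending only on $R$, such that for $\delta\le\delta_0$ a flipped addition of a vector satisfying (7) gives*

$$EF_*(\nu')-F_*(\nu)\ge D/16-1/N. \tag{13}$$

*Consequently, along any sequence of at most $H$ states generated by independent additions of this kind, the expectations of $D$ sum to at most $16(R+2)$, whatever the initial state.*

*Proof* By (12), $\mathcal BF_*\ge D/8$, so Lemma 5.1 gives (13). Append one further flipped addition and sum (13) along the sequence. The left sides telescope, and $-(R+1)\le F_*\le0$. ∎

**Proof of Theorem 2.1** We may assume $\delta\le\delta_0$, since otherwise (8) is trivial.

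*Step 1: identical distributions.* Replace $Z_1,\dots,Z_N$, one at a time, by independent copies of $Z_1$. Condition on $s$ and consider the replacement of $Z_i$. It has no effect unless $i\in\mathcal I$. In that case, apply Lemma 5.1 to the state formed from all the other factors. The terms $\mathcal AF$ and $\mathcal BF$ are the same for the old and the new vector, so $EF$ changes by at most $C\delta(ED+1/N)$.

As $\lfloor j\rfloor$ runs through the values for which $i\in\mathcal I$, these states form a sequence as in Lemma 5.2. Each value has probability $1/H$. The average change is thus at most $C\delta/H$, and all $N$ replacements cost at most $C\delta N/H$.

*Step 2: Poisson counts.* The conditional expectation of $F$ now depends only on the numbers $\lfloor s\rfloor$ and $\lfloor j\rfloor$ of plain and flipped additions. Replace them by conditionally independent Poisson variables with means $s$ and $j$.

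Since $\int_0^\infty e^{-x}x^i/i!\,dx=1$, the first Poisson count takes each value with probability at most $1/H$. The variable $\lfloor s\rfloor$ takes each of its $H$ values with probability exactly $1/H$. Their total variation distance is therefore the probability that the Poisson count misses those $H$ values. By Chebyshev's inequality this is at most

$$\frac2H\int_0^\infty\min(1,N/x^2)\,dx=\frac{4\sqrt N}H.$$

The same holds for $j$, so this step costs at most $C\sqrt N/H$.

*Step 3: interpolation.* For $a\in[0,\infty)^4$, start from $(\pi,\dots,\pi)$ and make Poisson$(a_1)$ plain and Poisson$(a_2)$ flipped additions. Then multiply $\nu_l(d\lambda)$ by $\exp(\lambda^{\mathrm T}G_l-a_4\|\lambda\|_V^2/2)$, with independent $G_l\sim N(1\{l=0\}a_3\mu,a_4V)$. Let $J(a)$ be the expectation of $F$ at the resulting state.

The derivative with respect to a Poisson mean is the expected effect of one further addition. Lemma 5.1 therefore gives

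$$\partial_1J=E(\mathcal AF+\mathcal BF)+O(\delta ED+\delta/N),\qquad \partial_2J=E\mathcal BF+O(\delta ED+\delta/N).$$

Direct differentiation gives $\partial_3J=E\mathcal AF$. As $a_4$ increases, $dL_l=L_l\bar\lambda_l^{\mathrm T}dB_l$ for independent Brownian motions $B_l$ with covariance $V$, so Itô's formula gives $\partial_4J=E\mathcal BF$. These differentiations are justified because the support of $\pi$ is compact, which by (12) makes all the integrands bounded.

Follow the path $a=((1-u)s,\,(1-u)j,\,us,\,u(s+j))$ for $0\le u\le1$. It joins the state of Step 2 to the Gaussian state. The terms in $\mathcal AF$ and $\mathcal BF$ cancel, leaving

$$|dJ/du|\le C\delta(N\,ED+1). \tag{14}$$

Let $J_*$ be defined like $J$, with $F_*$ in place of $F$. For fixed $u$ and $s$, inequality (13) and $\mathcal BF_*\ge D/8$ give

$$dJ_*/dj=(1-u)\partial_2J_*+u\,\partial_4J_*\ge ED/16-1/N.$$

Hence $\int_0^HED\,dj\le16(R+2)$. Averaging (14) over $s$ and $j$ and integrating over $u$ gives a cost of at most $C\delta N/H$. ∎

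The next two lemmas cover Sections 2 and 3 together. In the setting of Section 2, B3 holds automatically with $p_1=0$. By rescaling we take $\sigma=1$, and we put $V=k\Sigma/(1+3\gamma^2)^2$.

**Lemma 5.3** *Condition on all $T_i$, on all $X_i^{(1)}$ if present, and on the last $H$ blocks. On an event of probability tending to one, $\widehat\sigma^2=1+o(1)$, and the vectors (4) are independent and satisfy (7) on $\mathcal E_n$ with $\delta=o(1)$ and $\mu=(1+3\gamma^2)V\theta/\widehat\sigma^2$.*

*Proof* Conditional independence holds because the blocks are disjoint. By the lower bound on the density, with probability tending to one all gaps between consecutive $T_i$ are at most $(\log n)^2/n$. Then A3 applies within every block.

Fix a block and a vector $a$ with $a^{\mathrm T}\Sigma a=1$. Let $w$, $w'$ and $\varepsilon$ collect the values of $a^{\mathrm T}d$, $\theta^{\mathrm T}d$ and the errors in the block. Then

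$$Q\mathbf Xa=Qw+e_1,\qquad Q(\mathbf Y-\mathbf X\beta_0)=Q(\varepsilon+w')+e_2,$$

where $e_1,e_2$ are fixed vectors in the range of $Q$ with $|e_1|\le\sqrt b\,\Delta_{1n}$ and $|e_2|\le\sqrt b\,\Delta_{2n}$.

Recall that $k\ge b/2$. The variable $|Q(\mathbf Y-\mathbf X\beta_0)|^2/k$ has mean $1+o(1)$ and bounded variance. Since $H\to\infty$, this proves the claim about $\widehat\sigma^2$.

Write $a^{\mathrm T}\mathbf X^{\mathrm T}Q(\mathbf Y-\mathbf X\beta_0)=I_1+I_2+I_3$, where

$$I_1=(Qw+e_1)^{\mathrm T}\varepsilon,\qquad I_2=w^{\mathrm T}e_2+e_1^{\mathrm T}w'+e_1^{\mathrm T}e_2,\qquad I_3=w^{\mathrm T}Qw'.$$

The mean of the sum is $ka^{\mathrm T}\Sigma\theta+e_1^{\mathrm T}e_2$, and $|e_1^{\mathrm T}e_2|\le b\Delta_{1n}\Delta_{2n}=o(\sqrt{k/N})$. This gives the first condition in (7).

We use the Marcinkiewicz–Zygmund inequality in the form $\|\sum\zeta_i\|_{L^q}^2\le C_q\sum\|\zeta_i\|_{L^q}^2$, for independent centred $\zeta_i$. Apply it to $I_1$ given the covariates and to the random terms of $I_2$. For $I_3$, use $|I_3|\le|w||w'|$. Since $kr_n^2\to0$ by B3,

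$$\|I_1\|_{L^q}\le C\sqrt k,\qquad \|I_2\|_{L^q}=o(\sqrt k),\qquad \|I_3\|_{L^{q/2}}\le Ckr_n=o(\sqrt k).$$

By A2, $EI_1^2=(1+o(1))(k+|e_1|^2)=(1+o(1))k$. This gives the second condition.

Every $\lambda\in\mathcal E_n$ equals $\rho a$ for such an $a$ and some $0\le\rho\le r_n$. Since $q/2\ge3$, we get $E|\lambda^{\mathrm T}Z|^3\le C\sqrt k\,r_n\|\lambda\|_V^2$, which gives the third condition.

Finally, $|x+y|\,1\{|x+y|>1/2\}\le C(|x|^q+|y|^{q/2})$. Apply this with $x$ and $y$ the parts of $\lambda^{\mathrm T}Z$ coming from $I_1+I_2$ and from $I_3$. The last expectation in (7) is then at most $C(kr_n^2)^{q/2}$, which is $o(1/N)$ by B3. ∎

Let $F_{\rm rej}(x_0,\dots,x_R)$ be the probability of (6) given $\Lambda_l=x_l$ for all $l$. Because of the uniform variables, it is $\gamma^{-1}$-Lipschitz in each $x_l/(1+x_l)$. It is therefore continuous on $[0,\infty]^{R+1}$ and $\gamma^{-1}$-Lipschitz in $x_0$. It is also nondecreasing in $x_0$.

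Let $\Gamma_\pi(\theta)$ be the expectation of $F_{\rm rej}(\Lambda_0^G,\dots,\Lambda_R^G)$ when the mean of $G_0$ is changed to $tV\theta$. This is a continuous function of $\theta$.

**Lemma 5.4** *We have $\Gamma_\pi(0)\le\alpha$, and for large $n$, $\int\Gamma_\pi\,d\pi\ge\Pi(n_*,\pi)-103\gamma/\alpha^2$.*

*Proof* Condition on $t$, and form the $S_l$ from the $\Lambda_l^G$. For $\theta=0$ they are independent with a common continuous law, which proves the first claim.

The experiment $G_0\sim N(tV\theta,tV)$ is (3) with $n'=tk/(1+3\gamma^2)^2$, and $L=\Lambda_0^G$ is its mixture likelihood ratio. For large $n$, we have $n'\ge(1-10\gamma^2)(k/b)n\ge n_*$.

Put $\alpha'=\alpha-2\gamma$, choose $x\ge0$ with $P_0(S_0>x)=\alpha'$, and let $\varphi_1=1\{S_0>x\}$. Markov's inequality gives $P_0(L>4/\alpha)\le\alpha/4<\alpha'$. Hence $x\le4/(4+\alpha)+\gamma\le1-\alpha/10$. Set $K=x/(1-x)$.

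Let $\varphi$ be $\alpha'/\alpha$ times the most powerful size $\alpha$ test against the mixture. Then $(\varphi-\varphi_1)(L-K)\le0$ unless $x-\gamma<L/(1+L)\le x$. In that case $|L-K|\le100\gamma/\alpha^2$. Since $\varphi$ and $\varphi_1$ have the same size,

$$E_0\varphi_1L\ge\Pi(n',\pi)-2\gamma/\alpha-100\gamma/\alpha^2 .$$

When $S_0>x$, the count in (6) is at most $\#\{l\ge1:S_l>x\}$, which is Binomial$(R,\alpha')$ and independent of $S_0$. By Chebyshev's inequality it exceeds $R(\alpha-\gamma)$ with probability at most $\gamma$. Otherwise (6) holds, because $R\gamma\ge1$. ∎

**Proof of Theorem 2.2** Work on the event of Lemma 5.3. Since $N/H$ is bounded and $N\to\infty$, Remark 2.1 shows that the conditional rejection probability is $EF_{\rm rej}(\Lambda^G_0,\dots,\Lambda^G_R)+o(1)$. Under $H_0$ this is at most $\alpha+o(1)$ by Lemma 5.4.

In general $G_0$ has mean $\kappa tV\theta$, where $\kappa=(1+3\gamma^2)s/(t\widehat\sigma^2)$. Since $1\le t/s\le1+2\gamma^2$, we have $1\le\kappa\le1+4\gamma^2$ for large $n$. With $G'\sim N(0,tV)$, write

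$$\Lambda_0^G(\kappa)=\int e^{\kappa t\lambda^{\mathrm T}V\theta}\,e^{\lambda^{\mathrm T}G'-t\|\lambda\|_V^2/2}\,\pi(d\lambda).$$

The second exponential has mean one. So, given $(s,j)$,

$$E\{\Lambda_0^G(1)-\Lambda_0^G(\kappa)\}_+\le\sup_{y\le0}(e^y-e^{\kappa y})\le\kappa-1\le4\gamma^2 .$$

The monotonicity and Lipschitz property of $F_{\rm rej}$ now give, uniformly in $\theta$ and $\pi$,

$$P_\theta(\text{reject})\ge\Gamma_\pi(\theta)-4\gamma-o(1). \tag{15}$$

Integrating and applying Lemma 5.4 proves (9). ∎

**Proof of Corollary 2.1** Let $h$ be the power function of $\varphi_n$. In $C(\mathcal E_n)$, consider the convex hull of the functions $\Gamma_\pi-h+104\gamma/\alpha^2$, as $\pi$ ranges over the priors on $\mathcal E_n$.

Suppose that this hull contains no strictly positive function. The Hahn–Banach and Riesz theorems then give a probability measure $\pi_0$ under which every member of the hull has nonpositive integral. For $\pi=\pi_0$ this contradicts Lemma 5.4, since $\int h\,d\pi_0\le\Pi(n_*,\pi_0)$.

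So some finite convex combination is strictly positive. Draw $\pi$ with its weights, and apply (15) and the uniform bound on the level. ∎

**Proof of Theorem 2.3** Take $\sigma=1$, and let $\mathcal L$ be the error law under $P_0$. Choose $A_n\to\infty$ with $n(A_nr_n)^q\to0$. Put $\bar\varepsilon=\varepsilon1\{|\varepsilon|\le A_n\}$ and $\psi(\varepsilon)=(\bar\varepsilon-E\bar\varepsilon)/E\bar\varepsilon^2$. For large $n$,

$$E\psi=0,\qquad E\varepsilon\psi=1,\qquad E\psi^2=1+o(1),\qquad E|\psi|^q\le C,\qquad|\psi|\le2A_n.$$

To define $P_\theta$, keep the law of $(X,T)$ and the function $m$. Put $x=d^{\mathrm T}\theta$ and $e=Y-X^{\mathrm T}\beta_0-m(T)$. Given $(X,T)$, let $e$ have law $\{1+x\psi(e)\}\mathcal L(de)$ if $|x|\le1/(4A_n)$, and the law $\mathcal L$ shifted by $x$ otherwise.

In both cases $E(e|X,T)=x$. So (1) holds with $\beta=\beta_0+\theta$, $g=m-\eta^{\mathrm T}\theta$ and error $e-x$. This error has bounded conditional $q$th moment and conditional variance $1+O(1/A_n)$, as required.

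The finite measure $\widetilde P_\theta=\{1+\tau(x\psi(e))\}P_0$ agrees with $P_\theta$ on $\{|x|\le1/(4A_n)\}$. Their difference therefore has total variation norm at most $3M(4A_nr_n)^q=o(1/n)$. Hence their product measures, with $O(n)$ factors, differ by $o(1)$.

We may assume $\gamma\le1$. Put $H=\lfloor\gamma n/2\rfloor$, $N=n+2H$ and $R=0$. Extend the sample to $N$ observations from $P_0$, and form $\Lambda_0$ from $Z_i=d_i\psi(e_i)$. For a test $\varphi$ of level $\alpha+o(1)$ based on the first $n$ observations, and for $0\le K\le1/\alpha$,

$$\int E_\theta(1-\varphi)\,\pi(d\theta)=E_0\{(1-\varphi)\Lambda_0\}+o(1)\ge E_0\min(\Lambda_0,K)-K\alpha-o(1). \tag{16}$$

These $Z_i$ satisfy (7) with $\mu=0$, $V=\Sigma$ and $\delta=C(|E\psi^2-1|+r_n+nr_n^q)=o(1)$. The functions $\min(\cdot,K)$, $0\le K\le1/\alpha$, form a compact subset of $C[0,\infty]$. By Remark 2.1 we may thus replace $\Lambda_0$ by $\Lambda_0^G$ on the right of (16), uniformly in $K$.

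Let $L$ be the mixture likelihood ratio in (3) with $n'=N$. The Gaussian likelihood ratio is a null martingale in its time parameter, and $t\le N$. Jensen's inequality therefore gives $E\min(\Lambda_0^G,K)\ge E_0\min(L,K)$.

Take $K$ to be the Neyman–Pearson threshold for $L$. Then $K\le1/\alpha$ and $E_0\min(L,K)-K\alpha=1-\Pi(N,\pi)$. Since $N\le(1+\gamma)n$, this proves (10).

For normal errors and $nr_n^4\to0$, take $A_n=\log n$, so that $E(\psi-\varepsilon)^2=o(1/n)$. For $|x|\le1/(4A_n)$, the squared Hellinger distance between $N(x,1)$ and $(1+x\psi)\mathcal L$ is at most

$$2E\big(e^{x\varepsilon-x^2/2}-1-x\psi\big)^2\le Cx^4+4x^2E(\psi-\varepsilon)^2 .$$

For larger $|x|$ the two conditional laws coincide. Averaging over $(X,T)$ gives $o(1/n)$, so the laws of the two samples differ by $o(1)$ in total variation. This proves the last assertion. ∎

**Proof of Theorem 3.1** By B1, the conditional means of $X^{(2)}$ and $Y-X^{(2)\mathrm T}\beta_0^{(2)}$ given $(X^{(1)},T)$ equal $\eta(T)$ and $m(T)$ plus linear functions of $X^{(1)}$. The projections $Q_i$ annihilate these linear functions. Lemmas 5.3 and 5.4 therefore apply, and the proofs of Theorem 2.2 and Corollary 2.1 are unchanged.

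For Theorem 2.3, use the same construction with $e=Y-E_0(Y|X,T)$ and with $d$ as in B2. Since $d^{\mathrm T}\theta$ is a linear function of $X$ plus a function of $T$, the resulting laws belong to model (1), with $\beta^{(2)}=\beta_0^{(2)}+\theta$. ∎
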